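\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newenvironment{pf}{\par\noindent{\bf Proof}\quad}{\hfill$\Box$\par\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Rn}{{\bf R}^n}
\newcommand{\cH}{{\cal H}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cV}{{\cal V}}
\newcommand{\T}{{\mathsf T}}

\begin{document}

\begin{center}
{\LARGE\bf A Variational Approach to the Randomness Condition
for Attainable Cram\'er-Rao type Bounds\par}
\vskip 1.5em
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Hayashi characterized the quantum statistical models in which a random
measurement attains the best Cram\'er-Rao type bound. We give a short proof of
his theorem, in which two first-order expansions replace infinite dimensional
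linear programming. The Hilbert space may be infinite dimensional, the state
singular, and the logarithmic derivatives unbounded.
\end{abstract}

\section{Introduction}

When a quantum model has several parameters, the Cram\'er-Rao inequality based
on the symmetric logarithmic derivatives (SLDs) is in general not sharp. One
therefore fixes a weight $g$ and minimizes $\tr gV(M)$, where $V(M)$ is the
covariance matrix of a locally unbiased measurement $M$. The simplest candidates
are the random measurements, which draw one SLD at random and measure it.
Hayashi's theorem says that they are optimal exactly when $X\rho X$ is the same
operator for all SLDs $X$ of norm one. See Theorem 7 of Ref.~\cite{H97}.

Optimality in particular models has elementary proofs. For spin 1/2 systems they
were given by Gill and Massar and by Yamagata, who has recently treated spin
factor models as well. See Refs.~\cite{GM,Y11,Y26a,Y26b}. The hard part of
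Hayashi's theorem is the converse: optimality for a single weight forces the
operator identity. To our knowledge, the earlier proofs of it are those of
Refs.~\cite{H97,H01}. Both rest on a duality theorem for a linear program over
operator valued measures, which is proved in a long appendix. Ref.~\cite{H97}
then analyzes a sequence of almost optimal Lagrange multipliers. The later
version, Ref.~\cite{H01}, states the theorem only in finite dimension, and uses
an optimal multiplier, obtained by compactness, and two further lemmas. For a
conic reformulation of the dual problem, see Ref.~\cite{HO}.

We prove the theorem as stated in Ref.~\cite{H97}, with no restriction on the
dimension. The proof uses no duality, separation or compactness argument. It
studies one linear functional $\Phi$ of the measurement. Mixing an arbitrary
measurement into the optimal one shows that $\Phi\le1$. The spectral measurement
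of a unit SLD $X$ has $\Phi=1$, and the derivative of $\Phi$ under conjugation
of this measurement is given by $X\rho X$. Conjugating two such measurements in
opposite directions shows that their derivatives agree.

Several ingredients are borrowed. The square (\ref{square}), its use for
sufficiency, and the measurement (\ref{opt}) are taken from Ref.~\cite{H97}. The
form $\tr V^{-1}\le1$ of the trade-off is that of Ref.~\cite{GM}.
Differentiation along a mixture is the usual method for equivalence theorems in
optimal design. See Ref.~\cite{KW}. Barnett and Croke used conjugation by a rank
one perturbation of the identity to derive the optimality conditions of state
discrimination. See Ref.~\cite{BC}. Our contribution is the proof of necessity
built from these two variations.

In \S\ref{setting} we fix the setting, and in \S\ref{random} we find the
covariance matrices of random measurements. The theorem is proved in
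\S\ref{main} and applied to spin models in \S\ref{spin}. Appendix~\ref{dual},
which is not used in the main text, gives a short proof of the duality theorem
itself.

Throughout, $\Tr$ is the trace on a separable Hilbert space $\cH$, and $\tr$ is
the trace of a real $n\times n$ matrix. For Hilbert-Schmidt operators we put
$(Y|Z):=\mathrm{Re}\Tr Y^*Z$ and $\|Y\|_2^2:=(Y|Y)$. The operator norm is
$\|\cdot\|$.

\section{SLD coordinates and locally unbiased measurements}\label{setting}

The setting is that of Ref.~\cite{H97}. Let
$\rho=\sum_js_j|\phi_j\rangle\langle\phi_j|$, with $s_j>0$, be a state, and put
$R:=\rho^{1/2}$. A selfadjoint operator $X$ is square summable if its domain
contains every $\phi_j$ and $\sum_js_j\|X\phi_j\|^2<\infty$. Since $X$ is
closed, this means that $XR$ is an everywhere defined Hilbert-Schmidt operator.
Such operators are identified, and added, through $XR$. Their SLD inner product
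is $(XR|YR)$, with norm $\|X\|_\rho:=\|XR\|_2$, and we write
\[
\rho\circ X:=\tfrac12\bigl((XR)R+R(XR)^*\bigr),\qquad
X\rho Y:=(XR)(YR)^* .
\]
Let $P$ be a model through $\rho$ whose tangent space $T_\rho P$ has dimension
$n$. Each tangent vector is traceless, and is assumed to have the form
$\rho\circ X$ with $X$ square summable. These $X$ are the SLDs, and they form
the space $T^*_\rho P$.

We identify $T_\rho^*P$ and $T_\rho P$ with $\Rn$ by an orthonormal basis of
SLDs, so that the SLD Fisher matrix $J$ becomes $I$. For $u\in\Rn$, let $X_u$ be
a selfadjoint representative of the corresponding SLD, and put
\[
Z_u:=X_uR,\qquad D_u:=\rho\circ X_u,\qquad S_u:=X_u\rho X_u=Z_uZ_u^* .
\]
Then $Z_u$ and $D_u$ are linear in $u$, $(Z_u|Z_v)=u\cdot v$, and
$(R|Z_u)=\Tr D_u=0$. In particular $\Tr S_u=|u|^2$. For every real $y$,
\begin{equation}\label{square}
y^2\rho-2yD_u+S_u=(yR-Z_u)(yR-Z_u)^*\ge0 .
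\end{equation}

\begin{defi}\rm
Let $\cP$ be the cone of measures $M$ on $\Rn$, with values in the bounded
positive operators, such that $\int|x|^2\Tr\rho M(dx)<\infty$. For $M\in\cP$
define a vector $m(M)$ and matrices $V(M)$, $E(M)$ by
\begin{gather*}
m(M):=\int x\Tr\rho M(dx),\qquad V(M):=\int xx^\T\Tr\rho M(dx),\\
E(M)u:=\int x\Tr D_uM(dx).
\end{gather*}
We call $M\in\cP$ a {\it measurement} if $M(\Rn)=\Id$. A measurement is
{\it locally unbiased} if $m(M)=0$ and $E(M)=I$. The covariance matrices $V(M)$
of the locally unbiased measurements form the set $\cV_\rho$. The
{\it attainable bound} is $C_\rho(g):=\inf_{V\in\cV_\rho}\tr gV$.
\end{defi}
Nothing is lost by requiring a finite second moment, since otherwise the cost is
infinite for every $g>0$. The integral defining $E(M)$ converges absolutely.
Indeed, (\ref{square}) with $y=\pm k$ gives
\[
2k\,|\Tr D_uM(\Delta)|\le k^2\Tr\rho M(\Delta)+\Tr S_uM(\Delta).
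\]
We apply this to the Borel subsets $\Delta$ of $\{k-1\le|x|<k\}$ and sum over
$k\ge1$, obtaining
\begin{equation}\label{abs}
2\int|x|\,|\Tr D_uM(dx)|\le\int(|x|+1)^2\Tr\rho M(dx)+\Tr S_uM(\Rn).
\end{equation}

Replacing the outcome $x$ by $Ax$ changes $(E,V)$ into $(AE,AVA^\T)$.
Subtracting $m$ from the outcome of a measurement changes $V$ into $V-mm^\T$,
and leaves $E$ fixed because $\Tr D_u=0$. So if $E$ is invertible, the outcome
$E^{-1}(x-m)$ is locally unbiased, and
\begin{equation}\label{correct}
C_\rho(g)\le\tr\bigl(gE^{-1}V(E^{-1})^\T\bigr).
\end{equation}

Next, let $F$ be the spectral measure of $X_u$. Let $K$ be a bounded selfadjoint
operator such that $X_uKR$ is everywhere defined and Hilbert-Schmidt. We have
$\Tr\rho KF(\Delta)K=(KR|F(\Delta)KR)$ and
$\Tr D_vKF(\Delta)K=(KZ_v|F(\Delta)KR)$. Hence the spectral theorem gives
\begin{equation}\label{spec}
\begin{split}
\int y^2\Tr\rho KF(dy)K&=\|X_uKR\|_2^2,\\
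\int y\Tr D_vKF(dy)K&=(KZ_v|X_uKR).
\end{split}
\end{equation}

\begin{defi}\rm
For $x,u\in\Rn$, the measurement $M(x,u)$ measures $X_u$ and reports $yx$ when
the result is $y$. A {\it random measurement} is a mixture of the $M(x,u)$ with
respect to a probability measure on the pairs $(x,u)$. The covariance matrices
of the locally unbiased random measurements form the set $\cV_{\rho,R}$.
\end{defi}
The measurement $M(x,u)$ has mean $(R|Z_u)x=0$. By (\ref{spec}) with $K=\Id$,
\begin{equation}\label{simple}
E(M(x,u))=xu^\T,\qquad V(M(x,u))=|u|^2xx^\T .
\end{equation}
The moments of a random measurement in $\cP$ are the averages of these, by
(\ref{abs}) and Fubini's theorem. For $|u|=1$ we write $M_u:=M(u,u)$, so that
$E(M_u)=V(M_u)=uu^\T$.

\section{Covariance matrices of random measurements}\label{random}

\begin{defi}\rm
For $M\in\cP$ put $\Phi(M):=2\tr E(M)-\tr V(M)$. Let $\cK$ be the set of real
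symmetric matrices $V>0$ with $\tr V^{-1}\le1$.
\end{defi}
The functional $\Phi$ is additive and positively homogeneous, and mass at the
outcome $0$ contributes nothing to it.

\begin{lem}\label{class}
Suppose that $\Phi\le1$ on a class of measurements which is closed under linear
maps of the outcome. Then every locally unbiased member of the class has its
covariance matrix $V$ in $\cK$.
\end{lem}
\begin{pf}
Apply $A:=(V+\varepsilon I)^{-1}$, $\varepsilon>0$, to the outcome. Since
$AVA\le A$, we get $1\ge2\tr A-\tr AVA\ge\tr A$. Letting
$\varepsilon\downarrow0$ shows that $V>0$ and $\tr V^{-1}\le1$.
\end{pf}

\begin{lem}\label{limit}
We have $\cV_{\rho,R}=\cK$, and $\min_{V\in\cK}\tr gV=(\tr\sqrt g)^2$ for every
$g>0$.
\end{lem}
\begin{pf}
By (\ref{simple}), $\Phi(M(x,u))=2x\cdot u-|x|^2|u|^2\le1$. So Lemma~\ref{class}
applies to the random measurements, and $\cV_{\rho,R}\subset\cK$. Conversely,
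let $V\in\cK$, and write $V^{-1}=\sum_iw_ie_ie_i^\T$ with $e_i$ orthonormal. By
(\ref{simple}), the random measurement
\begin{equation}\label{opt}
\sum_iw_iM(w_i^{-1}e_i,e_i)+\Bigl(1-\sum_iw_i\Bigr)M(0,0)
\end{equation}
is locally unbiased and has covariance matrix $V$. Finally, the Schwarz
inequality gives $(\tr\sqrt g)^2\le(\tr V^{-1})(\tr gV)\le\tr gV$ on $\cK$, with
equality at $V=(\tr\sqrt g)\,g^{-1/2}$.
\end{pf}

\section{Randomness condition}\label{main}

Conditions (i)--(iv) below are the four conditions of Theorem 7 of
Ref.~\cite{H97}. We add condition (v) to link them.

\begin{thm}\label{thm}
The following conditions are equivalent.
\begin{itemize}
\item[\rm(i)] $X\rho X=Y\rho Y$ for all $X,Y\in T_\rho^*P$ with
$\|X\|_\rho=\|Y\|_\rho=1$.
\item[\rm(ii)] Some orthonormal basis $X_1,\dots,X_n$ of $T^*_\rho P$ satisfies
$X_i\rho X_j+X_j\rho X_i=0$ and $X_i\rho X_i=X_j\rho X_j$ for $i\ne j$.
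\item[\rm(iii)] $\cV_\rho=\cV_{\rho,R}$.
\item[\rm(iv)] $C_\rho(g)=(\tr\sqrt{Jg})^2$ for some $g>0$.
\item[\rm(v)] $\Phi(M)\le1$ for every measurement $M$.
\end{itemize}
\end{thm}

\begin{defi}\rm
Following Ref.~\cite{H97}, we call $T_\rho P$ a {\it random model} when these
conditions hold.
\end{defi}

\begin{pf}
Recall that $J=I$, and note that (i) says that $S_u$ is constant on the unit
sphere.

\medskip\noindent
(i)$\Leftrightarrow$(ii). In any orthonormal basis,
$S_u=\sum_{i,j}u_iu_jX_i\rho X_j$. Thus (ii) gives $S_u=|u|^2X_1\rho X_1$. For
the converse, compare $u=e_i$, $e_j$ and $(e_i+e_j)/\sqrt2$.

\medskip\noindent
(i)$\Rightarrow$(v). Let $S$ be the common value of $S_u$ for $|u|=1$, so
$\Tr S=1$. Putting $x=yu$ in (\ref{square}), we have
\[
|x|^2\rho-2D_x+S\ge0\qquad(x\in\Rn).
\]
Integration against a measurement $M$ gives $\tr V(M)-2\tr E(M)+1\ge0$, which is
(v). To justify the integration, choose Borel maps $f_k$ with finitely many
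values, such that $|f_k(x)-x|\le1/k$ for $|x|\le k$ and $f_k(x)=0$ otherwise.
Pair the inequality at each value $z$ of $f_k$ with $M(f_k^{-1}\{z\})$, sum over
$z$, and let $k\to\infty$. Dominated convergence applies by (\ref{abs}).

\medskip\noindent
(v)$\Rightarrow$(iii)$\Rightarrow$(iv). Under (v), Lemmas~\ref{class}
and~\ref{limit} give $\cV_\rho\subset\cK=\cV_{\rho,R}\subset\cV_\rho$. Under
(iii), Lemma~\ref{limit} gives $C_\rho(g)=(\tr\sqrt g)^2$ for every $g>0$.

\medskip\noindent
(iv)$\Rightarrow$(v). Rescale $g$ so that $W:=\sqrt g$ has trace one. Then
$C_\rho(g)=1$. Write $W=\sum_iw_ie_ie_i^\T$ with $e_i$ orthonormal. The
measurement $N:=\sum_iw_iM_{e_i}$ has $E(N)=V(N)=W$. Let $M$ be any measurement,
with matrices $E$ and $V$. The matrices of the mixture $(1-t)N+tM$ are
\[
E_t=W+t(E-W),\qquad V_t=W+t(V-W).
\]
For small $t>0$, $E_t$ is invertible and $WE_t^{-1}=I-t(E-W)W^{-1}+O(t^2)$. By
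(\ref{correct}),
\begin{align*}
1&\le\tr\bigl((WE_t^{-1})V_t(WE_t^{-1})^\T\bigr)\\
&=1+t\tr(V-W)-2t\tr(E-W)+O(t^2)\\
&=1+t\bigl(1-\Phi(M)\bigr)+O(t^2).
\end{align*}
Hence $\Phi(M)\le1$.

\medskip\noindent
(v)$\Rightarrow$(i). A nonzero $M\in\cP$ becomes a measurement if we divide it
by $\|M(\Rn)\|$ and put the missing mass at $0$. So (v) implies
\begin{equation}\label{hom}
\Phi(M)\le\|M(\Rn)\|\qquad(M\in\cP).
\end{equation}
Let $|u|=1$, let $\psi$ be a unit vector in the domain of $X_u$, and put
$\Pi_\psi:=|\psi\rangle\langle\psi|$ and $K:=\Id+t\Pi_\psi$, with $t$ real. The
operator $X_u\Pi_\psi$ is bounded, so
\[
X_uKR=KZ_u+t\,(X_u\Pi_\psi R-\Pi_\psi Z_u)
\]
is Hilbert-Schmidt. By (\ref{spec}), the measure $KM_uK$ belongs to $\cP$, and
\begin{align}
\Phi(KM_uK)&=2(KZ_u|X_uKR)-\|X_uKR\|_2^2\notag\\
&=\|KZ_u\|_2^2-\|X_uKR-KZ_u\|_2^2\notag\\
&=1+2t\langle\psi|S_u\psi\rangle+O(t^2).\label{var}
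\end{align}
Now let $|v|=1$, let $\chi$ be a unit vector in the domain of $X_v$, and put
$L:=\Id-t\Pi_\chi$. The measure $KM_uK+LM_vL$ has total mass
\[
K^2+L^2=2\,\Id+2t(\Pi_\psi-\Pi_\chi)+t^2(\Pi_\psi+\Pi_\chi).
\]
Apply (\ref{hom}) to this measure and (\ref{var}) to each of its two terms.
Comparing the terms of first order as $t\downarrow0$, we obtain
\[
\langle\psi|S_u\psi\rangle-\langle\chi|S_v\chi\rangle\le\|\Pi_\psi-\Pi_\chi\|.
\]
This inequality involves only bounded operators. Both domains are dense, so we
may let $\psi$ and $\chi$ tend to the same arbitrary unit vector. This gives
$S_u\le S_v$, and exchanging $u$ and $v$ gives $S_u=S_v$.
\end{pf}

\noindent{\bf Remark}\quad
The proof of necessity in Ref.~\cite{H97} uses the last lemma of its \S6. That
lemma asserts that $S\ge0$ whenever $(y-X)\rho(y-X)+S\ge0$ for all real $y$, and
it fails as stated. For
\[
\rho=\frac12\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
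X=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
S=\frac13\begin{pmatrix}1&2\\2&1\end{pmatrix},
\]
the sum has positive trace and determinant $(y^2-1)^2/4+y^2/3>0$, while $S$ has
the eigenvalue $-1/3$. The proof above does not need this lemma, so the theorem
holds in its original generality.

\section{Spin 1/2 and spin factor models}\label{spin}

Let $\gamma_1,\dots,\gamma_q$ be traceless Hermitian $d\times d$ matrices with
$\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}\Id$, and put
$\gamma(b):=\sum_ib_i\gamma_i$. A spin factor model consists of states
$(\Id+\gamma(r))/d$ with $|r|\le1$. The Pauli matrices give all models on
${\bf C}^2$. The next result is due to Hayashi for $d=2$, and in general it
follows from Yamagata's bound. See Refs.~\cite{H97,Y26a}. We verify condition
(i) directly.

\begin{thm}
Every spin factor model is a random model.
\end{thm}
\begin{pf}
Let $\rho=(\Id+\gamma(r))/d$ and $X=\gamma(b)-(r\cdot b)\Id$. Using
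$\gamma(b)\gamma(r)\gamma(b)=2(r\cdot b)\gamma(b)-|b|^2\gamma(r)$, we find
\[
\rho\circ X=\frac{\gamma\bigl((I-rr^\T)b\bigr)}d,\qquad
X\rho X=\bigl(|b|^2-(r\cdot b)^2\bigr)\frac{\Id-\gamma(r)}d .
\]
By the first identity, every tangent vector $\gamma(c)/d$ has an SLD of this
form. This is clear for $|r|<1$. For $|r|=1$ we have $\rho(\Id-\gamma(r))=0$, so
the existence of an SLD forces $\Tr\gamma(c)(\Id-\gamma(r))=0$. Then
$c\cdot r=0$, and we take $b=c$. By the second identity,
$X\rho X=(\Id-\gamma(r))/d$ whenever $\|X\|_\rho^2=\Tr X\rho X=1$.
\end{pf}

\section{Conclusions}

The randomness condition is a first-order optimality condition. If a random
measurement is optimal for one positive weight, then all the spectral
measurements $M_u$ maximize the same functional $\Phi$. By (\ref{var}), the
operator $X_u\rho X_u$ is the rate at which $M_u$ gains from additional operator
mass. If two of these rates differed, moving mass from one measurement to the
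other would increase $\Phi$.

\appendix
\section{Duality theorem}\label{dual}

The duality theorem is Theorem 6 of Ref.~\cite{H97}. There the multiplier is a
continuous functional on the space ${\cal B}_{sa}(\cH)$ of bounded selfadjoint
operators, and it is left open whether trace class multipliers suffice when
$\dim\cH=\infty$. We show that they do, and that an optimal one exists. The
method is the standard one of supporting the value function (see
Ref.~\cite{Ro}), followed by passage to the normal part of a functional.

\begin{thm}
For every $g\ge0$, $C_\rho(g)$ is the maximum of $\tr a+\Tr S$ over the real
$n\times n$ matrices $a$ and the selfadjoint trace class operators $S$ such that
\begin{equation}\label{feas}
(x^\T gx)\rho-D_{ax}-S\ge0\qquad(x\in\Rn).
\end{equation}
The value is the same if $S$ may be any continuous functional $\sigma$ on
${\cal B}_{sa}(\cH)$, with $\sigma(\Id)$ in place of $\Tr S$. It is also the
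same if locally unbiased measurements outside $\cP$ are admitted in $C_\rho(g)$.
\end{thm}
\begin{pf}
Integrate (\ref{feas}) as in the proof of (i)$\Rightarrow$(v). This gives
\begin{equation}\label{weak}
\tr a+\Tr S\le\int x^\T gx\,\Tr\rho M(dx)
\end{equation}
for every locally unbiased $M$, whether or not it lies in $\cP$. Indeed, we may
assume that the right side is finite, and the first moments exist by local
unbiasedness, so dominated convergence applies.

For a matrix $A$ and $B\in{\cal B}_{sa}(\cH)$, put
\[
h(A,B):=\inf\{\tr gV(M)\mid M\in\cP,\ E(M)=A,\ M(\Rn)=B\}\in[0,\infty].
\]
This function is convex and positively homogeneous. Subtracting the mean shows
that $h(I,\Id)=C_\rho(g)$. Let $M_0\in\cP$ be locally unbiased, for instance of
the form (\ref{opt}). For $B\ge\Id/2$, apply $2A$ to the outcome of $M_0/2$ and
add the mass $B-\Id/2$ at $0$. This shows that $h(A,B)\le2\tr gAV(M_0)A^\T$.

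So $h$ is bounded near $(I,\Id)$, and by the Hahn-Banach theorem it has a
continuous supporting affine functional at that point. By homogeneity this
functional is linear. Hence there are $a$ and $\sigma$ with
\[
\tr aA+\sigma(B)\le h(A,B),\qquad \tr a+\sigma(\Id)=C_\rho(g).
\]
Testing the inequality on the point mass $B\ge0$ at $x$, we get
\begin{equation}\label{func}
\Tr D_{ax}B+\sigma(B)\le(x^\T gx)\Tr\rho B\qquad(x\in\Rn,\ B\ge0).
\end{equation}
This is (\ref{feas}) for the functional $\sigma$.

Finally, let $(a,\sigma)$ be any pair satisfying (\ref{func}). The case $x=0$
shows that $-\sigma$ is positive. Define a bounded operator $S\le0$ by the
quadratic form $\langle\psi|S\psi\rangle:=\sigma(|\psi\rangle\langle\psi|)$. For
every finite rank projection $\Pi$ we have $\Tr S\Pi=\sigma(\Pi)\ge\sigma(\Id)$.
Thus $S$ is of trace class and $\Tr S\ge\sigma(\Id)$. By (\ref{func}) for $B$ of
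rank one, $(a,S)$ satisfies (\ref{feas}). So every functional can be replaced by
a trace class operator without lowering the value. Together with (\ref{weak})
and the pair found above, this proves all the assertions.
\end{pf}

\begin{thebibliography}{99}
\bibitem{H97} M. Hayashi, ``A linear programming approach to attainable
Cram\'er-Rao type bounds and randomness condition,'' arXiv:quant-ph/9704044
(1997).
\bibitem{GM} R. D. Gill and S. Massar, ``State estimation for large ensembles,''
Phys. Rev. A {\bf 61}, 042312 (2000); arXiv:quant-ph/9902063.
\bibitem{Y11} K. Yamagata, ``Efficiency of quantum state tomography for
qubits,'' arXiv:1010.3813 (2010).
\bibitem{Y26a} K. Yamagata, ``An attainable Gill-Massar-type bound for
spin-factor models,'' arXiv:2609.23020 (2026).
\bibitem{Y26b} K. Yamagata, ``Block extensions of the quantum Fisher metric in
multiparameter estimation,'' arXiv:2612.19789 (2026).
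\bibitem{H01} M. Hayashi, ``A linear programming approach to attainable
Cram\'er-Rao type bounds and randomness condition II,'' arXiv:quant-ph/0102120
(2001).
\bibitem{HO} M. Hayashi and Y. Ouyang, ``Tight Cram\'er-Rao type bounds for
multiparameter quantum metrology through conic programming,'' Quantum {\bf 7},
1094 (2023); arXiv:2209.05218.
\bibitem{KW} J. Kiefer and J. Wolfowitz, ``The equivalence of two extremum
problems,'' Canad. J. Math. {\bf 12}, 363 (1960).
\bibitem{BC} S. M. Barnett and S. Croke, ``On the conditions for discrimination
between quantum states with minimum error,'' J. Phys. A {\bf 42}, 062001 (2009);
arXiv:0810.1919.
\bibitem{Ro} R. T. Rockafellar, {\it Conjugate Duality and Optimization} (SIAM,
Philadelphia, 1974).
\end{thebibliography}

\end{document}
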